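# Optimal Adaptive Sampling for Level-set Approximation in Any Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of approximating the zero set of a Lipschitz map $f:[0,1]^d\to\mathbb R^k$ from noisy point values. The error is the flat distance, which extends the volume between two hypersurfaces to every codimension $k$. Suppose that interpolation of $f$ converges at rate $\alpha>1+k/p$ in $L^p$, with $p\ge k$, and that an evaluation of cost $M$ has error $\mathcal O(M^{-\beta})$. Under a margin condition, the optimal cost exponent is
$$\frac1\beta+\max\Big\{\frac{d-k}{\alpha-k/p},\ \frac{(d-k+1)(p+1)}{\alpha p-k+1}-1\Big\}.$$
At almost every level the margin condition can be dropped, convergence in $L^1$ suffices, and the exponent falls to $1/\beta+(d-k)/\alpha$. Both results are attained by an explicit adaptive algorithm, extend to spatially regular noise, and come with lower bounds for all randomized algorithms.

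## 1 Introduction

This paper determines how much work is needed to locate the set
$$\mathcal L_0=\{x\in\bar D: f(x)=0\},\qquad D=(0,1)^d,$$
when the Lipschitz map $f:\bar D\to\mathbb R^k$, $1\le k\le d$, is available only through noisy point evaluations whose cost grows with their accuracy. The expected dimension of $\mathcal L_0$ is $d_0=d-k$. The case $k=1$ describes interfaces and boundaries of failure regions. Larger $k$ arises when several simulated quantities must meet their targets at once.

Croci, Haji-Ali and Powell [7, Theorem 3.10] treat $k=1$. They assume an approximation rate $\alpha$ and a sampling rate $\beta$, both in $L^p$, and reach an expected misclassified volume $\varepsilon$ at cost
$$\mathcal O\big(\varepsilon^{-(d-1+\alpha/\beta)/\alpha_p}\big),\qquad \alpha_p=\frac{\alpha p}{p+1}>1. \tag{1.1}$$
They point out that this error metric is uninformative for level sets of lower dimension, and they leave optimal convergence in more general metrics open. We improve their theorem as follows:

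- We prove a complexity theorem in every codimension, in a metric that extends theirs (Theorem 3.9). For $k=1$ its exponent is smaller than that of (1.1) for every finite $p$.
- We show that at almost every level all dependence on $p$ disappears and no margin condition is needed (Theorem 3.11).
- We prove that both exponents are optimal, the second in the sense of averages over levels (Theorem 4.1).

All three results also quantify the gain from spatial regularity of the noise, but none requires it.

The closest work is [7], which builds on the tree refinement of [11]. The first phase of our algorithm is a refinement of that kind. For scalar Hölder functions and independent noise, the exponent $2+(d-1)/\alpha$ is known up to logarithms from active learning [5, 10], where successive elimination of decided regions is also standard. Exact evaluations are studied in [2]. In higher codimension, [3] and [6] analyse piecewise linear and plug-in approximations of smooth, nondegenerate zero sets. We make no rank assumption on $\nabla f$.

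We borrow hierarchical surpluses from [4], the distribution of samples over spatial levels from [9], and the flat norm and its homotopy formula from geometric measure theory [1, 8]. The main new ingredient is a refinement rule based on the $(d_0+1)$-dimensional content of the undecided region. It is paired with an error bound on each cell that does not depend on the size of the approximant or of its gradient.

Section 2 gives the assumptions and the algorithm. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open.

## 2 Problem Setup and Algorithm Overview

We write $\mu$ for Lebesgue measure on $D$ and $|\cdot|$ for the Euclidean norm. Constants denoted by $C$, or hidden in $\lesssim$ and $\asymp$, depend only on the dimensions, the polynomial degree, and the rates and constants in the assumptions.

**Assumption 2.1.** The map $f$ is Lipschitz with constant at most a known $K>0$. For each $M\in\mathbb N$ there is a random field $\tilde f_M$, costing $M$ per point evaluation, such that
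$$\sup_{x\in\bar D}\|\tilde f_M(x)-f(x)\|_{L^q(\Omega)}\le\sigma M^{-\beta}$$
for known $\beta>0$ and $q\in[k,\infty)$.

The noise may be biased, and it may be arbitrarily dependent across points and across $M$. Exact evaluations are included by taking $\sigma=0$ and reading $1/\beta=0$. As in [7], the *work* $W$ of an algorithm is the total cost of its evaluations.

The next assumption is the margin condition proposed in [7, Section 5] for level sets of dimension $d_0$.

**Assumption 2.2.** There is $\rho>0$ such that $\mu(|f|\le a)\le\rho a^k$ for all $a>0$.

### 2.1 Local Approximation

Let $U_\ell$ be the partition of $\bar D$ into dyadic cells of side $h_\ell=2^{-\ell}$, with faces assigned so that the partitions are nested. Let $\square_\ell(x)\in U_\ell$ be the cell containing $x$.

Fix $r\ge1$. Let $I_\ell$ be continuous tensor-product Lagrange interpolation of degree $r$ on $U_\ell$, with equispaced nodes $z$ and nodal basis $b_{\ell,z}$. Its Lebesgue constant $\kappa=\max_x\sum_z|b_{\ell,z}(x)|$ does not depend on $\ell$.

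**Assumption 2.3.** For known $p\in[1,\infty]$ and $\alpha\ge1$, we have $\|f-I_\ell f\|_{L^p(D)}\le c_Ih_\ell^\alpha$ for all $\ell$.

Put $I_{-1}=0$ and define the *surpluses* $c_{\ell,z}(u)=u(z)-I_{\ell-1}u(z)$. The interpolation spaces are nested, so
$$I_\ell u-I_{\ell-1}u=\sum_z c_{\ell,z}(u)\,b_{\ell,z}. \tag{2.1}$$
On a cell $\square\in U_\ell$, the sum of any subset of the terms in (2.1) is bounded by
$$\delta^\square(u):=\kappa\max_{z\in\bar\square}|c_{\ell,z}(u)|.$$
These surpluses involve at most $2(r+1)^d$ values of $u$.

**Definition 2.4.** The noise has *order* $\gamma\ge0$ if, for some $\sigma'$,
$$\|\delta^\square(\tilde f_M-f)\|_{L^q(\Omega)}\le\sigma'M^{-\beta}h_\ell^\gamma\qquad\text{for all }M,\ \ell\text{ and }\square\in U_\ell.$$

Assumption 2.1 implies order $\gamma=0$, so this case needs no further hypothesis.

**Example 2.5.** Let $f(x)=\mathbb E g(x,Y)$, and let $\tilde f_M$ average $M$ independent samples shared by all points. Suppose $q\ge2$ and $x\mapsto g(x,Y)\in L^q(\Omega)$ is Hölder continuous with exponent $\gamma\le1$. For $\ell\ge1$, each surplus is a bounded combination of differences over distances $\mathcal O(h_\ell)$. The Marcinkiewicz–Zygmund inequality therefore gives order $\gamma$ with $\beta=1/2$.

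**Lemma 2.6.** The maps $I_\ell f$ are uniformly Lipschitz, and $\|f-I_\ell f\|_\infty\le\kappa\sqrt dKh_\ell$. For $\ell\ge1$, with $\Lambda=2\kappa^2\sqrt dK$ and some $C_0>0$,
$$\max_{\square\in U_\ell}\delta^\square(f)\le\Lambda h_\ell,\qquad \Big(\sum_{\square\in U_\ell}h_\ell^d\,\delta^\square(f)^p\Big)^{1/p}\le C_0h_\ell^\alpha. \tag{2.2}$$
For $p=\infty$ the second expression is read as a maximum.

*Proof.* Interpolation reproduces constants, and $f$ varies by at most $\sqrt dKh_\ell$ on a cell. Together with $|\nabla b_{\ell,z}|\lesssim h_\ell^{-1}$, this gives all claims but the last. Equivalence of norms on polynomials gives $h_\ell^{d/p}\delta^\square(f)\lesssim\|I_\ell f-I_{\ell-1}f\|_{L^p(\square)}$. Now sum over cells and use Assumption 2.3. ∎

### 2.2 The Adaptive Algorithm

Until Section 3.4, Assumptions 2.1–2.3 are in force, the noise has order $\gamma$, and
$$p\ge k,\qquad \alpha>1+k/p. \tag{2.3}$$
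For $k=1$ this is the parameter range of [7]. Set
$$\alpha_1=\alpha-\frac kp,\qquad \alpha_2=\frac{p\alpha_1+1}{p+1},$$
with $\alpha_1=\alpha_2=\alpha$ if $p=\infty$. Then $1<\alpha_2\le\alpha_1$. For a tolerance $\varepsilon=2^{-J}$, $J\ge1$, put
$$L_1=\lceil J/\alpha_1\rceil\ \le\ L=\lceil J/\alpha_2\rceil\ \le\ J.$$

Up to level $L_1$ the algorithm refines every cell near the level set. Between $L_1$ and $L$ it uses the following decision variable.

**Definition 2.7.** The *content* $\mathcal H(E)$ of $E\subset\bar D$ is the minimum of $\sum_Q\operatorname{side}(Q)^{d_0+1}$ over all covers of $E$ by cells $Q\in U_L\cup\dots\cup U_J$.

The content is monotone and subadditive, and $\mathcal H\ge\mu$ if $k=1$. Each covering cell lies in exactly one cell of any level $\ell\le L$, so
$$\mathcal H(E)=\sum_{\square\in U_\ell}\mathcal H(E\cap\square)\qquad(\ell\le L). \tag{2.4}$$
Suppose $g$ has Lipschitz constant $\lesssim1$, and $Y\ge\varepsilon$ is constant on each cell of $U_J$. Every cell of $U_J$ that meets $\{|g|\le Y\}$ lies in $\{|g|\le CY\}$. Hence
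$$\mathcal H(|g|\le Y)\le\varepsilon^{1-k}\mu(|g|\le CY). \tag{2.5}$$

The nominal number of cells and the nominal cost per evaluation on level $\ell$ are
$$n_\ell=\begin{cases}h_\ell^{-d_0},&0\le\ell\le L_1,\\ \varepsilon^{-p}h_\ell^{\alpha p-d},&L_1<\ell\le L,\end{cases}\qquad m_\ell=\max\{1,(h_\ell^\gamma/\varepsilon)^{1/\beta}\}.$$
On each of these two ranges, take weights $w_\ell\propto(n_\ell m_\ell)^{1/\tau}$ that sum to one over the range. Here $\tau=1+1/\beta$ on the first range and $\tau=1+p+1/\beta$ on the second. With $a_j=2^{-j}$, define
$$V_s=\sum_{j=0}^J(\varepsilon/a_j)^{(s-k)/2},\qquad v_j=\frac{(\varepsilon/a_j)^{(p-k)/2}}{V_p}.$$
Then $\sum_jv_j=1$, $V_k=J+1$, and $1\le V_s\lesssim1$ for fixed $s>k$. The evaluation costs and refinement thresholds are
$$M_\ell=\big\lceil(V_q/w_\ell)^{1/\beta}m_\ell\big\rceil,\qquad \theta_{j,\ell}=\varepsilon\, v_j\,(w_\ell a_j)^p\,h_\ell^{d-\alpha p}. \tag{2.6}$$
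If $p=\infty$, the second range is empty and $V_p$, $v_j$, $\theta_{j,\ell}$ are not needed.

Fix a smooth radial probability density $\psi$ supported in the unit ball of $\mathbb R^k$, and put $\psi_a=a^{-k}\psi(\cdot/a)$.

The algorithm maintains a continuous piecewise polynomial $\hat f$. To *select* $\square\in U_\ell$ means to add $c_{\ell,z}(\tilde f_{M_\ell})b_{\ell,z}$ to $\hat f$ for each node $z\in\bar\square$ whose level-$\ell$ term is not yet present. This costs $\mathcal O(M_\ell)$ and does not require the parent cell to have been selected.

**Algorithm 1.**

1. Start from $\hat f=0$ and select the cell of $U_0$.
2. For $\ell=0,\dots,L_1-1$: mark every selected $\square\in U_\ell$ with $\inf_\square|\hat f|\le9\Lambda h_\ell$. Then select the children of all marked cells.
3. Put $A_0=\bar D$. In rounds $j=0,\dots,J$:
   - select every $\square\in U_\ell$, $L_1<\ell\le L$, with $\mathcal H(A_j\cap\square)>\theta_{j,\ell}$;
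   - then put $A_{j+1}=\{x\in A_j:|\hat f(x)|\le a_j\}$.
4. Draw $y$ independently with density $\psi_\varepsilon$. Return $\hat f$ and the level set $\{\hat f=y\}$.

Every decision is a semialgebraic condition on finitely many computed values, and is therefore measurable. The shift $y$ avoids degenerate levels of $\hat f$.

## 3 Complexity Analysis

We bound the work in Section 3.1 and the error in Section 3.2, and combine them in Section 3.3. Section 3.4 treats typical levels. Throughout, $F=I_Lf$.

### 3.1 Work Analysis

Define
$$Z(x)=\sum_{\ell=0}^L\delta^{\square_\ell(x)}(\tilde f_{M_\ell}-f).$$
Let $R_j(x)$ be the sum of $\delta^{\square_\ell(x)}(f)$ over those $\ell\in(L_1,L]$ for which $\square_\ell(x)$ is still unselected after round $j$. Both functions are constant on the cells of $U_L$. The function $Z$ does not depend on the decisions of the algorithm, which is why no independence is needed. By (2.6),
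$$\|Z(x)\|_{L^q(\Omega)}\le\sigma'\sum_\ell w_\ell\,\varepsilon/V_q\le2\sigma'\varepsilon/V_q. \tag{3.1}$$

**Lemma 3.1.** For fixed $\lambda\ge1$ and all $a\ge\varepsilon$,
$$\mathbb E\,\mu\big(|f|\le\lambda(a+Z)\big)\lesssim a^k. \tag{3.2}$$
At the end of round $j$, and at all later times,
$$|\hat f-F|\le|F|/8+2Z+R_j. \tag{3.3}$$

*Proof.* The set in (3.2) lies in $\{|f|\le2\lambda a\}\cup\{\varepsilon<|f|\le2\lambda Z\}$. The first part has measure $\lesssim a^k$. By Markov's inequality, (3.1) and Assumption 2.2, the expected measure of the second is at most a constant times
$$(\varepsilon/V_q)^q\int_{|f|>\varepsilon}|f|^{-q}\,d\mu\ \lesssim\ (\varepsilon/V_q)^q\sum_{j=0}^Ja_j^{k-q}\ \le\ \varepsilon^kV_q^{1-q}\ \le\ \varepsilon^k.$$

By (2.1), $|\hat f-F|(x)$ is at most $Z(x)$ plus the sum of $\delta^{\square_\ell(x)}(f)$ over the unselected cells with $\ell\le L$. The levels above $L_1$ contribute at most $R_j(x)$.

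The other levels contribute only if, for some $\ell<L_1$, the cell $\square_\ell(x)$ was selected but not marked. Their contribution is then at most $\Lambda h_\ell$ by (2.2). When that cell was tested, all its ancestors had been selected, so $|\hat f-I_\ell f|(x)\le Z(x)$ at that time. Since $|I_\ell f-F|\le\Lambda h_\ell$, the failed test gives
$$9\Lambda h_\ell<|F(x)|+\Lambda h_\ell+Z(x).$$
Thus $\Lambda h_\ell<(|F(x)|+Z(x))/8$, and (3.3) follows. ∎

Next we control the part of $f$ beyond level $L$. Call $\square\in U_\ell$, $\ell>L$, *rough* if $\delta^\square(f)>C_0\varepsilon2^{L-\ell}$.

**Lemma 3.2.** For $\ell>L$, we have $h_\ell^{d_0+1}\,\#\{\square\in U_\ell\text{ rough}\}\le\varepsilon2^{L-\ell}$.

*Proof.* If $p=\infty$, no cell is rough, by (2.2) and $h_L^\alpha\le\varepsilon$. Otherwise (2.2) bounds the left side by
$$\varepsilon^{-p}2^{p(\ell-L)}h_\ell^{p\alpha_1+1}=\varepsilon^{-p}h_L^{(p+1)\alpha_2}\,2^{-(\ell-L)(p\alpha_1+1-p)}.$$
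Now use $h_L^{\alpha_2}\le\varepsilon$ and $\alpha_1>1$. ∎

The next lemma collects all failures of the algorithm in one set of small content. It is used for both the work and the error.

**Lemma 3.3.** There is a random set $B$ with $\mathbb E\mathcal H(B)\lesssim\varepsilon$ such that, outside $B$, the final approximant satisfies
$$|f-F|<|f|/4,\qquad |F|>3\varepsilon,\qquad|\hat f-F|<|F|/2. \tag{3.4}$$
Moreover, $\mathbb E\mathcal H(A_j)\lesssim\varepsilon^{1-k}a_j^k$ for $0\le j\le J$.

*Proof.* Put $C_1=C_0+\Lambda+1$. Let $B$ be the union of

- the set $\{|f|\le4C_1\varepsilon+32Z\}$,
- the rough cells of levels in $(L,J]$,
- the sets $B_j=A_j\cap\{R_j>a_j/8\}$ for $0\le j\le J$.

The first set has expected content $\lesssim\varepsilon$ by (2.5) and (3.2). The rough cells have total content at most $\varepsilon$ by Lemma 3.2.

The sets $B_j$ are empty if $L_1=L$. Otherwise fix a realization. By (2.4), $\nu_j(E)=\mathcal H(A_j\cap E)$ is a measure on unions of cells of $U_L$. A cell of level $\ell\in(L_1,L]$ left unselected after round $j$ has $\nu_j(\square)\le\theta_{j,\ell}$. Minkowski's inequality, (2.2) and (2.6) give
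$$\|R_j\|_{L^p(\nu_j)}\le\sum_{\ell=L_1+1}^L\big(\theta_{j,\ell}\,C_0^p\,h_\ell^{\alpha p-d}\big)^{1/p}=C_0a_j(\varepsilon v_j)^{1/p}.$$
Hence $\mathcal H(B_j)\le(8C_0)^p\varepsilon v_j$. Summing over $j$ proves $\mathbb E\mathcal H(B)\lesssim\varepsilon$.

Now let $x\notin B$. The levels in $(L,J]$ contribute at most $C_0\varepsilon$ to $|f-F|(x)$, and the levels above $J$ at most $\Lambda\varepsilon$. So at $x$ we have
$$|f-F|<|f|/4,\qquad |F|>\tfrac34|f|>3\varepsilon,\qquad 2Z<|F|/8.$$
If also $x\in A_j$, then (3.3) gives
$$|\hat f-F|(x)<|F(x)|/4+a_j/8\quad\text{from the end of round $j$ onwards}. \tag{3.5}$$

Take the largest $j\le J$ with $x\in A_j$. If $j=J$, then $a_j=\varepsilon<|F(x)|$. If $j<J$, then $|\hat f(x)|>a_j$ at the end of round $j$, and (3.5) gives $a_j<\frac{10}7|F(x)|$. In both cases (3.5) yields the last inequality of (3.4).

Finally, if $x\in A_{j+1}\setminus B$, then (3.5) gives $|F(x)|\le\frac32a_j$, and so $|f(x)|\le2a_j$. Thus $A_{j+1}\subset B\cup\{|f|\le2a_j\}$. The bound on $\mathbb E\mathcal H(A_j)$ for $j\ge1$ follows from (2.5) and Assumption 2.2. For $j=0$, use $\mathcal H(\bar D)\le\varepsilon^{1-k}$. ∎

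To state the work bound, define
$$S(\xi)=\max\Big\{0,\ \frac{d_0-\xi}{\alpha_1},\ \frac{d_0+1-\xi}{\alpha_2}-1\Big\},\qquad \chi=\max\Big\{S(0),\ \frac1\beta+S\Big(\frac\gamma\beta\Big)\Big\}. \tag{3.6}$$
Call the parameters *noncritical* if $p,q>k$ and neither $0$ nor $\gamma/\beta$ belongs to $\{d_0,\,d-\alpha p\}$.

**Lemma 3.4.** For noncritical parameters, $\mathbb EW\lesssim\varepsilon^{-\chi}$. In all cases, $\mathbb EW\lesssim J^C\varepsilon^{-\chi}$.

*Proof.* Let $\square\in U_\ell$ be marked in step 2. At the time of its test, $\sup_\square|\hat f-I_\ell f|$ is bounded by the terms of $Z$ of levels at most $\ell$, and these are constant on $\square$. By Lemma 2.6 and the Lipschitz property, $|f|\le Ch_\ell+Z$ throughout $\square$. Therefore
$$\#\{\square\in U_\ell\text{ marked}\}\le h_\ell^{-d}\mu(|f|\le Ch_\ell+Z). \tag{3.7}$$
By (3.2), the expected number of selected cells of level $\ell\le L_1$ is $\lesssim n_\ell$.

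For $\ell>L_1$, round $j$ selects at most $\mathcal H(A_j)/\theta_{j,\ell}$ cells of level $\ell$, by (2.4). By Lemma 3.3, the expected total is at most a constant times
$$\sum_{j=0}^J\frac{\varepsilon^{1-k}a_j^k}{\theta_{j,\ell}}=n_\ell w_\ell^{-p}\sum_{j=0}^J\frac{(\varepsilon/a_j)^{p-k}}{v_j}=V_p^2\,n_\ell w_\ell^{-p}.$$

Multiply these counts by $M_\ell\le2(V_q/w_\ell)^{1/\beta}m_\ell$. Apart from constants and the factors $V_q^{1/\beta}$ and $V_p^2$, each range of levels costs at most
$$\sum_\ell n_\ell m_\ell w_\ell^{1-\tau}=\Big(\sum_\ell(n_\ell m_\ell)^{1/\tau}\Big)^\tau. \tag{3.8}$$

On each range, $n_\ell m_\ell$ is the maximum of the two geometric sequences $n_\ell$ and $\varepsilon^{-1/\beta}h_\ell^{\gamma/\beta}n_\ell$. At the endpoints of the ranges, the pair $(h_\ell,n_\ell)$ is comparable to one of
$$(1,1),\qquad\big(\varepsilon^{1/\alpha_1},\ \varepsilon^{-d_0/\alpha_1}\big),\qquad\big(\varepsilon^{1/\alpha_2},\ \varepsilon^{1-(d_0+1)/\alpha_2}\big).$$
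Hence $n_\ell m_\ell\lesssim\varepsilon^{-\chi}$ for all $\ell$, and (3.8) is $\lesssim J^\tau\varepsilon^{-\chi}$. For noncritical parameters none of the geometric sequences has ratio one, so the factor $J^\tau$ can be omitted. In that case $V_p$ and $V_q$ are also bounded. ∎

### 3.2 Error Analysis

We compare oriented level sets through the integrals of differential forms over them. A *test form* is a smooth $d_0$-form $\varphi$ with compact support in $D$. For a linear functional $T$ on test forms, put
$$\mathbb F(T)=\sup\{T(\varphi):\|\mathrm d\varphi\|_\infty\le1\},$$
where forms carry the comass norm. This is the flat norm of boundaries, with real coefficients. By duality, $\mathbb F(T_1-T_0)$ is the least $(d_0+1)$-dimensional mass of a current whose boundary in $D$ is $T_1-T_0$. For two curves it measures the area needed to span them.

For a Lipschitz map $g=(g^1,\dots,g^k)$, define
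$$[g]_a(\varphi)=\int_D\psi_a(g)\,\mathrm dg^1\wedge\dots\wedge\mathrm dg^k\wedge\varphi,\qquad[g]=\lim_{a\to0}[g]_a,$$
whenever the limit exists in $\mathbb F$. By the coarea formula, $[g-t]$ is integration over the oriented set $\{g=t\}$ for almost every $t$, and at every regular value of a smooth map; see [8, §4.3]. Lemma 3.5 below shows that $[f]$ exists under Assumption 2.2. The *error* of Algorithm 1 is
$$\mathcal E=\mathbb F\big([\hat f-y]-[f]\big).$$

For $k=1$, integration by parts gives $[f](\varphi)=\int_{\{f\le0\}}\mathrm d\varphi$. Any estimated region $E$ likewise defines $T_E(\varphi)=\int_E\mathrm d\varphi$, and
$$\mathbb F(T_E-[f])\le\mu\big(E\,\triangle\,\{f\le0\}\big). \tag{3.9}$$
The right side is the error metric of [7]. Equality holds whenever it is at most $1/2$, because $\mathrm d\varphi$ ranges over all smooth compactly supported densities of mean zero. We use only the inequality.

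For Lipschitz maps $g_0,g_1$, put $G(s,x)=(1-s)g_0(x)+sg_1(x)$ and
$$\mathcal J=\sum_{|I|=k-1}\big|\det(\partial_sG,\partial_{x_I}G)\big|,\qquad\Theta(x)=\int_0^1\psi_\varepsilon(G)\,\mathcal J\,ds,$$
where $I$ ranges over subsets of $\{1,\dots,d\}$. We also use the pseudodistance
$$\operatorname{dist}_\varepsilon(g_0,g_1)=\int\psi_\varepsilon(y)\,\mathbb F\big([g_1-y]-[g_0-y]\big)\,dy$$
and the quantity
$$\Gamma_a(g)=\sum_{i\ge0}(2^{-i}a)^{1-k}\mu(|g|\le2^{-i}a).$$
Assumption 2.2 and Fubini's theorem give, respectively,
$$\Gamma_a(f)\le2\rho a,\qquad\int_{\mathbb R^k}\Gamma_a(g-t)\,dt=Ca. \tag{3.10}$$

**Lemma 3.5.** Let $g,g_0,g_1$ be Lipschitz.

(a) If $\Gamma_a(g)<\infty$, then $[g]$ exists and $\mathbb F([g]-[g]_a)\lesssim\operatorname{Lip}(g)^{k-1}\Gamma_a(g)$. In particular, $[g-t]$ exists for almost every $t$.

(b) $\operatorname{dist}_\varepsilon(g_0,g_1)\le\int_D\Theta\,d\mu$.

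(c) If $\Gamma_{2\varepsilon}(g)<\infty$, then $\int\psi_\varepsilon(y)\,\mathbb F([g-y]-[g])\,dy\lesssim\operatorname{Lip}(g)^{k-1}\Gamma_{2\varepsilon}(g)$.

*Proof.* For smooth maps, the form $\eta=G^*(\psi_a\,\mathrm dy^1\wedge\dots\wedge\mathrm dy^k)$ is closed. Stokes' theorem gives
$$[g_1]_a(\varphi)-[g_0]_a(\varphi)=\pm\int_{[0,1]\times D}\eta\wedge\mathrm d\varphi.$$
Mollification and dominated convergence extend this identity to Lipschitz maps. Only the terms of $\eta$ containing $\mathrm ds$ contribute, so
$$\mathbb F([g_1]_a-[g_0]_a)\le\int_D\int_0^1\psi_a(G)\,\mathcal J\,ds\,d\mu. \tag{3.11}$$

(a) For $1\le\lambda\le2$ we have $[g]_{b/\lambda}=[\lambda g]_b$. Applying (3.11) to $g$ and $\lambda g$ gives
$$\mathbb F([g]_{b/\lambda}-[g]_b)\lesssim\operatorname{Lip}(g)^{k-1}b^{1-k}\mu(|g|\le b).$$
Summing over $b=2^{-i}a$ proves the Cauchy property and the bound. The last claim follows from (3.10).

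(b) Apply (3.11) to $g_0-y$ and $g_1-y$, and integrate against $\psi_\varepsilon(y)$. On the right, $\psi_a$ becomes $\psi_\varepsilon*\psi_a$, which tends uniformly to $\psi_\varepsilon$ as $a\to0$. On the left, use (a) and Fatou's lemma.

(c) Pass from $[g-y]$ to $[g]$ through $[g-y]_\varepsilon$ and $[g]_\varepsilon$. For $b\le\varepsilon$,
$$\int\psi_\varepsilon(y)\,\mu(|g-y|\le b)\,dy\lesssim(b/\varepsilon)^k\mu(|g|\le2\varepsilon).$$
So by (a), the first step contributes $\lesssim\operatorname{Lip}(g)^{k-1}\varepsilon^{1-k}\mu(|g|\le2\varepsilon)$ on average. The second step obeys the same bound by (3.11), since $|y|\le\varepsilon$. The third is covered by (a). ∎

The following bound links the flat distance to the content.

**Lemma 3.6.** If $g_0,g_1$ are polynomials of coordinate degree at most $r$ on a cell $Q$ of side $h$, then $\int_Q\Theta\,d\mu\le Ch^{d_0+1}$. The constant depends only on $d$, $k$ and $r$.

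*Proof.* Fix $I$ and freeze the $d_0+1$ coordinates outside $I$. Then $(s,x_I)\mapsto G$ is a polynomial map from $\mathbb R^k$ to $\mathbb R^k$ of total degree at most $rk$. By Bézout's inequality, each value has at most $(rk)^k$ preimages with nonzero Jacobian. The area formula gives
$$\int\psi_\varepsilon(G)\,|\det(\partial_sG,\partial_{x_I}G)|\,ds\,dx_I\le(rk)^k\int\psi_\varepsilon=(rk)^k.$$
Integrate over the frozen coordinates and sum over $I$. ∎

We first apply this to the exact interpolant on the uniform grid.

**Proposition 3.7.** We have $\operatorname{dist}_\varepsilon(F,f)\lesssim\varepsilon$.

*Proof.* For $\ell>L$, take $g_0=I_{\ell-1}f$ and $g_1=I_\ell f$. Both are polynomials on every rough cell of level at least $\ell$. By Lemmas 3.2 and 3.6, these cells contribute $\lesssim\varepsilon2^{L-\ell}$ to $\int\Theta$.

At every other point,
$$|g_1-g_0|\le C_0\varepsilon2^{L-\ell}\qquad\text{and}\qquad|G-f|\le C_0\varepsilon.$$
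The interpolants are uniformly Lipschitz, so there $\Theta\lesssim\varepsilon^{1-k}2^{L-\ell}$. Also $\Theta=0$ there unless $|f|\le(C_0+1)\varepsilon$. By Assumption 2.2, these points contribute $\lesssim\varepsilon2^{L-\ell}$ as well.

Lemma 3.5(b) now gives $\operatorname{dist}_\varepsilon(I_{\ell-1}f,I_\ell f)\lesssim\varepsilon2^{L-\ell}$. It also gives $\operatorname{dist}_\varepsilon(I_\ell f,f)\lesssim\varepsilon^{-k}h_\ell$, which tends to zero as $\ell\to\infty$. Sum over $\ell>L$. ∎

**Lemma 3.8.** We have $\mathbb E\mathcal E\lesssim\varepsilon$. If $k=1$, then also $\mathbb E\,\mu(\{\hat f\le0\}\triangle\{f\le0\})\lesssim\varepsilon$.

*Proof.* Take $g_0=F$ and $g_1=\hat f$. Outside $B$, (3.4) gives $|G|>|F|/2>\varepsilon$, so $\Theta=0$. Both maps are polynomials on each cell of a cover attaining $\mathcal H(B)$. Lemmas 3.5(b) and 3.6 therefore give $\operatorname{dist}_\varepsilon(\hat f,F)\lesssim\mathcal H(B)$. By the triangle inequality and Lemma 3.5(c),
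$$\mathbb E\mathcal E\lesssim\mathbb E\mathcal H(B)+\operatorname{dist}_\varepsilon(F,f)+\Gamma_{2\varepsilon}(f).$$
Each term is $\lesssim\varepsilon$, by Lemma 3.3, Proposition 3.7 and (3.10).

If $k=1$, then (3.4) shows that $f$, $F$ and $\hat f$ have the same sign outside $B$, and $\mu(B)\le\mathcal H(B)$. ∎

### 3.3 Cost-Complexity

**Theorem 3.9.** Let $1\le k\le d$. Let Assumptions 2.1–2.3 hold with $p\ge k$ and $\alpha>1+k/p$, and let the noise have order $\gamma\ge0$. Then Algorithm 1 approximates $\mathcal L_0$ with expected flat error $\mathcal O(\varepsilon)$. For $k=1$, its expected misclassified volume is also $\mathcal O(\varepsilon)$.

For noncritical parameters its expected work is $\mathcal O(\varepsilon^{-\chi})$, with $\chi$ as in (3.6). For critical parameters this bound holds up to a power of $|\log\varepsilon|$. In particular, with no hypothesis on the noise beyond Assumption 2.1,
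$$\chi=\frac1\beta+\max\Big\{\frac{d-k}{\alpha-k/p},\ \frac{(d-k+1)(p+1)}{\alpha p-k+1}-1\Big\}. \tag{3.12}$$

*Proof.* Combine Lemmas 3.4 and 3.8. For (3.12), take $\gamma=0$. ∎

**Remark 3.10.** For $k=1$ and $p=q<\infty$, we have $\alpha_1>\alpha_2=\alpha_p>1$, so (3.12) is strictly below the exponent of (1.1).

In general, (3.12) equals the exponent for a hypersurface in dimension $d-k+1$ with the reduced rate $\alpha-(k-1)/p$. It is therefore not enough to replace $d-1$ by $d_0$ in (1.1). For a curve in $\mathbb R^3$ with $\alpha=2$, $p=4$ and exact evaluations, that substitution gives $5/8$. The optimal exponent is $2/3$, by (3.12) and Theorem 4.1.

### 3.4 Cost-Complexity at Almost Every Level

For a fixed map, the interpolation error cannot concentrate near many level sets at once. This leads to a smaller exponent at typical levels.

For $t\in\mathbb R^k$, run Algorithm 1 on $\tilde f_M-t$ with $L_1=L=\lceil J/\alpha\rceil$ and with $V_q$ replaced by $1$. Step 3 then selects nothing. Write $\hat f_t$ for the approximant, $W(t)$ for the work, and $\mathcal E(t)$ for the error relative to $[f-t]$. Put
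$$\bar\chi=\max\Big\{\frac{d_0}\alpha,\ \frac1\beta+\frac{(d_0-\gamma/\beta)_+}\alpha\Big\}.$$
For $\gamma=0$ this is $1/\beta+(d-k)/\alpha$.

**Theorem 3.11.** Let Assumption 2.1 hold with noise of order $\gamma\ge0$, and let Assumption 2.3 hold with $p=1$ and some $\alpha\ge1$. Neither Assumption 2.2 nor (2.3) is required. For every bounded measurable $\mathcal T\subset\mathbb R^k$,
$$\int_{\mathcal T}\mathbb E\mathcal E(t)\,dt\le C\varepsilon,\qquad\int_{\mathcal T}\mathbb EW(t)\,dt\le C_{\mathcal T}\,\varepsilon^{-\bar\chi},$$
with an extra factor $J^{1+1/\beta}$ in the work if $d_0\in\{0,\gamma/\beta\}$. For $k=1$, the error bound also holds for the misclassified volume.

Consequently, at almost every fixed level $t$, expected error $\varepsilon$ is reached with expected work $\mathcal O(\varepsilon^{-\bar\chi}|\log\varepsilon|^C)$, where the implied constant depends on the instance and on $t$.

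*Proof.* The proofs of (3.3) and (3.7) used neither Assumption 2.2 nor (2.3). They apply to $f-t$ with $R_j=0$. The function $Z$ does not depend on $t$, and $\mathbb EZ(x)^k\lesssim\varepsilon^k$ because $q\ge k$. For any measurable $g$ and $a\ge\varepsilon$, Fubini's theorem gives
$$\int_{\mathbb R^k}\mathbb E\,\mu\big(|g-t|\le C(a+Z)\big)\,dt\lesssim\int_D\mathbb E(a+Z)^k\,d\mu\lesssim a^k. \tag{3.13}$$
Use (3.13) in place of (3.2) to bound (3.7), and add the cost of the single cell of level zero. The work bound then follows from (3.8) as before.

The average of $\mathcal E(t)$ over $y$ is at most
$$\operatorname{dist}_\varepsilon(\hat f_t,F-t)+\operatorname{dist}_\varepsilon(F-t,f-t)+C\,\Gamma_{2\varepsilon}(f-t).$$
We integrate each term over $t$.

For the first term, (3.3) shows that $\Theta$ vanishes outside $E_t=\{|F-t|\le3(\varepsilon+Z)\}$. By Lemma 3.6 the term is $\lesssim\mathcal H(E_t)$. By (2.5) and (3.13), $\int\mathbb E\mathcal H(E_t)\,dt\lesssim\varepsilon$.

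For the second term, $\mathcal J\lesssim|f-F|$ and $\mathcal J$ does not depend on $t$, while the factor $\psi_\varepsilon$ integrates to one. The integral is therefore $\lesssim\|f-F\|_{L^1}\lesssim\varepsilon$.

The third term is handled by (3.10).

For $k=1$, the signs of $\hat f_t$ and $f-t$ agree outside $E_t\cup\{|f-t|\le|f-F|\}$. The expected measure of this set also integrates to $\mathcal O(\varepsilon)$.

Finally, divide each of the two integral inequalities by $J^2$ times its right side, and sum over $J\ge1$. By monotone convergence, both series of integrands are finite for almost every $t$. At such $t$, both bounds hold for all $J$ with an extra factor $C(t)J^2$. Shrinking the tolerance by a logarithmic factor gives the last claim. ∎

For example, take $d=2$, $k=1$, $\alpha=p=q=2$ and $\beta=1/2$. The exponent in (1.1) is $15/4$. Theorem 3.9 gives $8/3$, and Theorem 3.11 gives $5/2$ at almost every level. With noise of order $\gamma=1$, both give $2$, the exponent of a single point evaluation.

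## 4 Lower Bounds

In this section an algorithm may choose pairs $(x,M)$ adaptively and at random, pay $M$ to observe $\tilde f_M(x)$, and stop at a random time. It may return any functional $\hat T$ on test forms. Its error is $\mathcal E=\mathbb F(\hat T-[f])$, or $\mathcal E(t)=\mathbb F(\hat T-[f-t])$ at level $t$. By (3.9), for $k=1$ the lower bounds also apply to the misclassified volume.

**Theorem 4.1.** Let $\alpha,\gamma\le r+1$, and fix the constants $K,\sigma,\sigma',\rho,c_I$ sufficiently large. There is $c>0$ such that the following hold for all small $\varepsilon$.

(a) If an algorithm has $\mathbb E\mathcal E\le\varepsilon$ on every instance satisfying the hypotheses of Theorem 3.9, then $\mathbb EW\ge c\,\varepsilon^{-\chi}$ on one of them.

(b) Let $\mathcal T=[0,1]^k$. If an algorithm has $\int_{\mathcal T}\mathbb E\mathcal E(t)\,dt\le\varepsilon$ on every instance satisfying the hypotheses of Theorem 3.11, then $\int_{\mathcal T}\mathbb EW(t)\,dt\ge c\,\varepsilon^{-\bar\chi}$ on one of them.

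For $\beta=1/2$, both statements hold already for unbiased Gaussian Monte Carlo averages, even if individual samples can be re-evaluated at any point at unit cost.

*Proof.* We use Assouad's method [12].

*Step 1: the families.* Write $x=(x',x'')\in\mathbb R^{k-1}\times\mathbb R^{d_0+1}$. Let $o$ be the centre of $D$, and let $\Pi=\{x'=o'\}$. Take a smooth $\phi_0$ that equals $1$ on $[0,1/8]$, equals $0$ on $[1/4,\infty)$, and has negative derivative in between.

Given disjoint open cubes $Q_1,\dots,Q_n\subset D$ of side $h$ with centres $z_i\in\Pi$, and a small $a>0$, put
$$\phi_i(x)=\phi_0\Big(\frac{|x'-z_i'|}h\Big)\phi_0\Big(\frac{|x''-z_i''|}h\Big),\qquad f_\omega=f_*-a\sum_i\omega_i\phi_i\,e_k.$$
Here $\omega\in\{0,1\}^n$, $e_k$ is the last unit vector of $\mathbb R^k$, and $f_*=(x'-o',u)$. We use two choices.

- **Family I.** Take $u=x_k-\frac12$ and $n\asymp h^{-d_0}$ cubes centred on $\{f_*=0\}$. Either $h=1/2$ or $h=a^{1/\alpha_1}$.
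- **Family II**, used only when $\alpha p<d$. Take $h=a^{1/\alpha_2}$, $\varrho=a^{1/(d_0+1)}$ and
$$u=\frac a2+|x-o|\big(1-\phi_0(|x-o|/\varrho)\big).$$
Since $\alpha p<d$ gives $(d_0+1)/\alpha_2>p+1$, we have $h/\varrho\to0$. Place $n\asymp ah^{-(d_0+1)}$ cubes in the ball $|x-o|\le\varrho/8$, on which $u=a/2$.

In all cases $a/h\to0$ as $a\to0$, so the maps $f_\omega$ are uniformly Lipschitz.

*Step 2: the margin condition.* Let $0<\lambda\le1$. The inequality $|f_\omega|\le\lambda$ forces $|x'-o'|\le\lambda$. It suffices to show that, for each such $x'$, the admissible $x''$ have volume $\lesssim\lambda$.

In Family I this holds because the last component has $x_k$-derivative at least $1/2$.

In Family II with $\lambda\ge a/4$, the admissible $x''$ lie in a ball of radius $\max\{\varrho,\lambda\}$, whose volume is $\lesssim\lambda$. If $\lambda<a/4$, then $|x'-o'|\le h/8$, and the admissible $x''$ lie in the shells
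$$\big|\phi_0(|x''-z_i''|/h)-\tfrac12\big|\le\lambda/a.$$
Their total volume is $\lesssim nh^{d_0+1}\lambda/a\asymp\lambda$. In both families, zero is a regular value of $f_\omega$.

*Step 3: the approximation rate.* For $v=\sum_i\omega_i\phi_i$ and $\square\in U_\ell$, Taylor's theorem and stability of interpolation give
$$\|v-I_\ell v\|_\infty+\delta^\square(v)\lesssim\min\{1,(h_\ell/h)^{r+1}\}. \tag{4.1}$$
Let $N(\lambda)$ be the volume of the $\sqrt d\lambda$-neighbourhood of $\bigcup_iQ_i$. The support of $v-I_\ell v$ has volume at most $N(\max\{h,h_\ell\})$. Since $\alpha\le r+1$, the perturbation $av$ satisfies Assumption 2.3 provided that
$$aN(\lambda)^{1/p}\lesssim\lambda^\alpha\qquad(h\le\lambda\le1).$$

In Family I this follows from $N(\lambda)\lesssim\lambda^k$ and $a\le h^{\alpha_1}$. The map $f_*$ is affine and is interpolated exactly.

In Family II it follows from
$$N(\lambda)\lesssim a\lambda^{k-1}+\lambda^d,\qquad a^{p+1}=h^{\alpha p-k+1},\qquad d>\alpha p.$$
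Moreover, the derivatives of $u$ of order $r+1$ are $\lesssim|x-o|^{-r}$. Hence
$$|u-I_\ell u|(x)\lesssim\min\{1,h_\ell/|x-o|\}^{r+1}\le h_\ell^\alpha|x-o|^{-\alpha},$$
and $|x-o|^{-\alpha}\in L^p(D)$ because $\alpha p<d$.

*Step 4: separation.* Let $\zeta\in C_c^\infty((-\frac12,\frac12)^d)$ equal $1$ near $[-\frac14,\frac14]^d$, and set
$$\varphi_i=c_0\,\zeta\Big(\frac{x-z_i}h\Big)(x_k-z_{i,k})\,\mathrm dx_{k+1}\wedge\dots\wedge\mathrm dx_d.$$
For a small constant $c_0$, we have $\|\mathrm d\varphi_i\|_\infty\le1$. On the support of $\phi_i$, we have $\mathrm d\varphi_i=c_0\,\mathrm dx_k\wedge\dots\wedge\mathrm dx_d$.

By Stokes' theorem, $[f_\omega](\varphi_i)$ equals, up to a fixed sign, the integral of $\mathrm d\varphi_i$ over the part of $\Pi$ where the last component of $f_\omega$ is nonpositive. It thus depends on $\omega$ only through $\omega_i$. Its two values differ by $c_0$ times the volume in $\Pi$ of $\{0<u\le a\phi_i\}$.

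That volume is $\asymp ah^{d_0}$ in Family I and $\asymp h^{d_0+1}$ in Family II. In both cases the two values differ by at least $c_1a/n$, for a constant $c_1>0$.

Let $\hat\omega_i$ index the value closer to $\hat T(\varphi_i)$. The forms $\varphi_i$ have disjoint supports, so every signed sum of them is admissible in $\mathbb F$. Therefore
$$\mathcal E\ge\sum_i\big|\hat T(\varphi_i)-[f_\omega](\varphi_i)\big|\ge\frac{c_1a}{2n}\,\#\{i:\hat\omega_i\ne\omega_i\}. \tag{4.2}$$

*Step 5: the noise.* Put $m=\max\{1,(h^\gamma/a)^{1/\beta}\}$, and let $W_i$ be the work spent in $Q_i$. We may assume that the expected work is finite on all instances. We construct admissible noise with the following property. Whenever $\omega,\omega'$ differ only in coordinate $i$, the laws of the two runs satisfy
$$\operatorname{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le\sqrt{\mathbb E_\omega W_i/m}. \tag{4.3}$$

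For general $\beta$, take $\tilde f_M=f_*$ if $M<m$, and $\tilde f_M=f_\omega$ otherwise. When $M<m$ we have $a\le M^{-\beta}h^\gamma$. So Assumption 2.1 holds, and (4.1) with $\gamma\le r+1$ gives order $\gamma$. With the same internal randomness, the two runs agree until a query with $M\ge m$ is made in $Q_i$. This has probability at most $\min\{1,\mathbb E_\omega W_i/m\}$, which proves (4.3).

For $\beta=1/2$ we may instead average independent samples of
$$g(x,Y)=f_\omega(x)-h^\gamma\sum_iY_i\phi_i(x)\,e_k,$$
where the $Y_i$ are independent standard normal variables. Each $\delta^\square$ involves boundedly many indices $i$, so (4.1) again gives order $\gamma$, for every finite $q$.

Evaluating a sample in $Q_i$ reveals at most the corresponding copy of $a\omega_i+h^\gamma Y_i$. Other evaluations do not depend on $\omega_i$. If $m>1$, the chain rule bounds the Kullback–Leibler divergence between the runs by $\mathbb E_\omega W_i/(2m)$, and Pinsker's inequality gives (4.3). If $m=1$, the preceding coupling gives (4.3).

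*Step 6: proof of (a).* Let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ include the average over a uniformly random $\omega$. By (4.3) and Jensen's inequality,
$$\bar{\mathbb P}(\hat\omega_i\ne\omega_i)\ge\tfrac12\Big(1-\sqrt{\bar{\mathbb E}W_i/m}\Big).$$
Since $\sum_iW_i\le W$, (4.2) and the Cauchy–Schwarz inequality give
$$\bar{\mathbb E}\mathcal E\ge\frac{c_1a}4\Big(1-\sqrt{\bar{\mathbb E}W/(nm)}\Big). \tag{4.4}$$
Taking $a=8\varepsilon/c_1$ forces $\bar{\mathbb E}W\ge nm/4$.

Now $nm=\max\{n,\ a^{-1/\beta}h^{\gamma/\beta}n\}$. The two versions of Family I give the first two entries of $S$ in (3.6), and Family II gives the third, for both $\xi=0$ and $\xi=\gamma/\beta$. The third entry exceeds the second only if $d-\xi>\alpha p$, and in that case Family II is available. This proves (a).

*Step 7: proof of (b).* Take $f_*=(x_1,\dots,x_k)$, and put a bump in every cube of a dyadic tiling of $D$ of side $h$. Choose $h=1/2$ or $h\asymp a^{1/\alpha}$, with $a/h^\alpha$ below a small constant. The maps are uniformly Lipschitz, and their last component has $x_k$-derivative at least $1/2$. By (4.1), Assumption 2.3 holds even with $p=\infty$.

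Let $\mathcal T_0$ consist of the levels within distance $h/32$ of the first $k$ coordinates of some cube centre. Its measure is $\asymp1$. For $t\in\mathcal T_0$, Steps 4 and 5 apply to $f_\omega-t$, the plane $\{x'=t'\}$, and the $n=h^{-d_0}$ cubes lying over $t$. So (4.4) holds for each such $t$.

Average (4.4) over $\mathcal T_0$, apply Jensen's inequality, and take $a$ to be a large multiple of $\varepsilon$. This gives $\int_{\mathcal T}\bar{\mathbb E}W(t)\,dt\gtrsim nm$. The two choices of $h$ yield the exponent $\bar\chi$. ∎

## 5 Conclusion

In the flat metric, the optimal cost exponent for a level set of codimension $k$ is $\chi$ under the margin condition. Averaged over levels it is $\bar\chi$, with no margin condition. Away from the critical parameters, the upper and lower bounds agree up to constants. This answers the question of [7] on general dimensions and metrics for level sets defined by $k$ equations, with $p,q\ge k$.

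The results have some limits. We use Lagrange interpolation on a cube and a known Lipschitz bound, whereas [7] allows more general domains and local operators. The work counts evaluations only, and not the arithmetic needed to compute contents. Like the misclassified volume, the flat metric does not detect zeros at which $f$ merely touches the level. The exact logarithmic factors at critical parameters, and the optimal exponent when $k\ge2$ and $p<k$ or $q<k$, remain open.
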